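# Extragradient-Type Methods That Either Solve a Variational Inequality or Refute Pseudomonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for extragradient methods often assume pseudomonotonicity, which is NP-hard to verify and is sometimes checked by random sampling. We give three deterministic methods that need no such check. Each either solves the variational inequality or returns two points that violate quasimonotonicity, and hence pseudomonotonicity. None assumes a Minty solution.

The first treats an $L$-Lipschitz operator on a closed convex set of diameter $D$ in a Hilbert space. From any initial stepsize of at least $1/(6L)$, it returns an $\varepsilon$-solution or a violation of size $\varepsilon^2/(48L)$, using $O(L^2D^2/\varepsilon^2)$ evaluations plus a logarithmic term. The second treats any locally bounded operator on a bounded closed convex set. Unless it finds a violation, it converges strongly to a solution of the convexified problem, which is an ordinary solution if the operator is norm-to-weak continuous. The third treats any bounded rational-valued operator on a full-dimensional rational polytope. It finds a violation or an approximate solution of the convexified problem in oracle-polynomial time.

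Finally, if the required size of the violation is raised by a large constant factor, the number of evaluations needed becomes exponential in the dimension. This holds even for smooth operators whose symmetrized Jacobian has at most one negative eigenvalue.

**Keywords:** variational inequality; pseudomonotone mapping; quasimonotone mapping; extragradient method; strong convergence; polynomial-time algorithm

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal F:\mathcal K\to\mathcal E$. We study the variational inequality [1]

$$\text{find } u^*\in\mathcal K \text{ such that } \langle \mathcal F(u^*),z-u^*\rangle\ge0,\quad\forall z\in\mathcal K. \tag{1}$$

Wairojjana et al. [2] proved strong convergence of a viscosity subgradient extragradient method under four conditions:

- **(B1)** The solution set $S$ of (1) is nonempty.
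- **(B2)** $\mathcal F$ is pseudomonotone: $\langle\mathcal F(x),y-x\rangle\ge0$ implies $\langle\mathcal F(y),x-y\rangle\le0$.
- **(B3)** $\mathcal F$ is Lipschitz continuous.
- **(B4)** $\mathcal F$ is sequentially weakly continuous.

To use such a theorem, one has to know that (B2) holds. Deciding this is NP-hard already for gradients of quartic polynomials [3]. For their first test problem, the authors of [2] rely on a Monte Carlo check of random pairs [4]. Example 1 below shows that this check gave the wrong answer.

We therefore ask whether a method can be run without knowing (B2), and produce a counterexample whenever it fails. Call $(x,y)\in\mathcal K^2$ a *violating pair with margin* $\eta\ge0$ if

$$\langle\mathcal F(x),y-x\rangle>\eta\quad\text{and}\quad\langle\mathcal F(y),x-y\rangle>\eta. \tag{2}$$

When no margin is mentioned, $\eta=0$. An operator is *quasimonotone* [5] exactly when it has no violating pair. Every pseudomonotone operator is quasimonotone, so a violating pair refutes (B2), and two evaluations suffice to confirm it.

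The usual analysis does not produce such a pair. Korpelevich's method [6],

$$v_n=P_{\mathcal K}[u_n-\zeta\mathcal F(u_n)],\qquad u_{n+1}=P_{\mathcal K}[u_n-\zeta\mathcal F(v_n)],$$

and its variants [2,7,8] are studied through the distance to a *Minty solution*. This is a point $u\in\mathcal K$ with $\langle\mathcal F(v),u-v\rangle\le0$ for all $v\in\mathcal K$. Such a point is also assumed to exist in the methods for quasimonotone and nonmonotone problems of [9–12], and in the $O(\varepsilon^{-2})$ bound of Dang and Lan [13]. However, a continuous quasimonotone problem on a compact convex set may have no Minty solution [14], although it always has a solution [15].

The closest earlier result is due to Anagnostides, Farina, Sandholm and Zhang [16]. For Lipschitz operators in $\mathbb R^d$, they compute in polynomial time either an approximate solution or a probability distribution certifying that no Minty solution exists. The second outcome rules out pseudomonotonicity indirectly. It exhibits no violating pair, and it is compatible with quasimonotonicity. Algorithms that either solve a problem or refute their own hypothesis are also known for linear complementarity problems [17].

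We prove four results.

1. For a Lipschitz operator on a bounded set, an extragradient-type trajectory reaches an $\varepsilon$-solution or *itself contains* a violating pair. A linear-time backward walk finds the pair. The number of evaluations has the order obtained in [13] under the Minty assumption (Theorem 1).
2. For any locally bounded operator on a bounded set, a viscosity method finds a violating pair or converges strongly to a solution of the convexified problem. None of (B1)–(B4) is assumed (Theorem 2).
3. For bounded operators on rational polytopes, an approximate version of this alternative is computable in polynomial time, without any continuity assumption (Theorem 3).
4. The margin in Theorem 1 is optimal up to a constant factor among methods using subexponentially many evaluations in the dimension (Theorem 4).

In particular, quasimonotone problems in these settings are always solved. To our knowledge, no polynomial-time method for that class was available without the Minty assumption.

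Section 2 collects definitions and known lemmas. Section 3 contains the algorithms and the theorems. Section 4 gives examples, including two test problems of [2].

## 2. Preliminaries

We write $B(u,\delta)$ for the closed ball and $P_C$ for the metric projection onto a nonempty closed convex set $C$.

**Definition 1.** Let $u\in\mathcal K$.

(i) $u$ is an *$\varepsilon$-solution* if there is $g\in\mathcal E$ with $\|g\|\le\varepsilon$ and $\langle\mathcal F(u)-g,z-u\rangle\ge0$ for all $z\in\mathcal K$.

(ii) $u$ is a *$(\delta,\varepsilon)$-solution* if some $\xi\in\operatorname{conv}\mathcal F(\mathcal K\cap B(u,\delta))$ satisfies $\langle\xi,z-u\rangle\ge-\varepsilon$ for all $z\in\mathcal K$.

(iii) $u$ *solves the convexified problem* if $\langle\xi,z-u\rangle\ge0$ for all $z\in\mathcal K$, for some
$$\xi\in\mathcal F^\sharp(u):=\bigcap_{\delta>0}\overline{\operatorname{conv}}\,\mathcal F(\mathcal K\cap B(u,\delta)).$$

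An $\varepsilon$-solution satisfies $\|u-P_{\mathcal K}[u-\mathcal F(u)]\|\le\varepsilon$. Notion (ii) is the analogue of Goldstein stationarity [18]. If $\mathcal F$ is $L$-Lipschitz and $\mathcal K$ has diameter $D$, it implies $\langle\mathcal F(u),z-u\rangle\ge-\varepsilon-L\delta D$ on $\mathcal K$. Without continuity, some convexification is necessary, since a monotone step function on an interval may give a problem with no solution.

If $\mathcal F$ is norm-to-weak continuous, then it is locally bounded and $\mathcal F^\sharp(u)=\{\mathcal F(u)\}$. In that case (iii) is exactly (1). Either of (B3) and (B4) implies this continuity.

**Lemma 1** ([19]). *Let $C$ be nonempty, closed and convex.*

*(i) $P_C$ is nonexpansive, and $\langle x-P_Cx,z-P_Cx\rangle\le0$ for all $z\in C$.*

*(ii) If $C$ is the intersection of a decreasing sequence of closed convex sets $C_n$, then $P_{C_n}x\to P_Cx$ strongly for every $x$.*

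**Lemma 2** ([20]). *Let $C$ be closed and convex with $x_1\in C\subset B(x_1,R)$. If $\|p_j\|\le1$ and $x_{j+1}=P_C[x_j-Rp_j/\sqrt m]$ for $1\le j\le m$, then*
$$\frac1m\sum_{j=1}^m\langle p_j,x_j-z\rangle\le\frac R{\sqrt m},\quad\forall z\in C.$$

**Lemma 3** (central-cut ellipsoid method, [21, Theorem 3.2.1]). *Given $d$ and rationals $R,\nu>0$, there is an algorithm that queries points $x\in\mathbb Q^d$ and receives for each a nonzero $c\in\mathbb Q^d$. When it stops, the set of $z\in B(0,R)$ satisfying all the inequalities $\langle c,z-x\rangle\le0$ has volume less than $\nu$. The number and encoding length of the queries are polynomial in $d$ and the encoding lengths of $R,\nu$. The running time is polynomial in these quantities and the lengths of the answers.*

**Lemma 4** ([22, Lemma 2.2]). *If $a$ is uniform on the unit sphere of $\mathbb R^d$, $\|w\|\le1$ and $0<t<1$, then $\mathbb P(\langle a,w\rangle\ge t)\le e^{-dt^2/2}$.*

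## 3. Main Results

We begin with Lipschitz operators. Steps 1 and 2 below form an inexact proximal step, built from Tseng's correction [8], the hybrid scheme of Solodov and Svaiter [23] and Nemirovski's inner iteration [24]. The new part consists of Steps 3 and 4, which compare the trajectory with itself instead of with a solution. Two-index comparisons of proximal sequences go back, for accretive operators, to Crandall and Liggett [25].

---

**Algorithm 1** (Extragradient-type method with a backward walk).

**Step 0:** Choose $\varepsilon>0$, $\zeta=\zeta_0>0$ and $u_0=v_0\in\mathcal K$. Set $n=1$.

**Step 1:** Put $x_0=v_{n-1}$. For $k=1,2,\dots$ compute
$$x_k=P_{\mathcal K}[u_{n-1}-\zeta\mathcal F(x_{k-1})],\qquad w_k=\mathcal F(x_k)-\mathcal F(x_{k-1}).$$
If $3\zeta\|w_k\|>\|x_k-x_{k-1}\|$, halve $\zeta$ and restart Step 1 with $n=1$. Otherwise, leave the loop if $\|w_k\|\le\varepsilon/8$.

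**Step 2:** Set $v_n=x_k$, $u_n=v_n-\zeta w_k$ and $g_n=(u_{n-1}-u_n)/\zeta$. If $\|g_n\|\le\varepsilon$, return $v_n$.

**Step 3:** If
$$\zeta^2\sum_{i=1}^n\|g_i\|^2\le4\max_{i\le n}\|u_i-u_0\|^2, \tag{3}$$
increase $n$ by one and go to Step 1.

**Step 4:** Set $(i,j)=(n,n)$ and repeat the following.

- If $\langle g_i,v_j-v_i\rangle\le\zeta\|g_i\|^2/8$, decrease $i$ by one.
- Otherwise, if $\langle g_j,v_i-v_j\rangle\le\zeta\|g_j\|^2/8$, decrease $j$ by one.
- Otherwise, return $(v_i,v_j)$.

---

**Lemma 5.** *For any operator $\mathcal F$, a point returned in Step 2 is an $\varepsilon$-solution. If Step 4 is reached, neither index reaches zero, and within $2n$ moves it returns a violating pair with margin $\zeta\varepsilon^2/8$.*

**Proof.** By construction, $\zeta(g_n-\mathcal F(v_n))=u_{n-1}-\zeta\mathcal F(x_{k-1})-v_n$. Lemma 1(i) gives
$$\langle\mathcal F(v_n),z-v_n\rangle\ge\langle g_n,z-v_n\rangle,\quad\forall z\in\mathcal K. \tag{4}$$
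This proves the first assertion.

In Step 4 we have $\|g_l\|>\varepsilon$ and $\|u_l-v_l\|\le\zeta\varepsilon/8$ for $1\le l\le n$. When $i$ is decreased, the identity $u_{i-1}=u_i+\zeta g_i$ gives
$$
\begin{aligned}
\|u_{i-1}-u_j\|^2-\|u_i-u_j\|^2
&=\zeta^2\|g_i\|^2-2\zeta\langle g_i,u_j-u_i\rangle\\
&\ge\zeta^2\|g_i\|^2-2\zeta\langle g_i,v_j-v_i\rangle-\tfrac12\zeta^2\varepsilon\|g_i\|\\
&\ge\tfrac14\zeta^2\|g_i\|^2 .
\end{aligned}
$$
The symmetric estimate holds when $j$ is decreased. Thus every move increases $\|u_i-u_j\|^2$, which is initially zero.

Suppose that one index reaches zero while the other equals $m$. The first index has passed through $n,n-1,\dots,1$, so
$$\|u_0-u_m\|^2\ge\tfrac14\zeta^2\sum_{l=1}^n\|g_l\|^2 .$$
This contradicts the failure of (3). Hence the walk stops with $i,j\ge1$. Both of its tests fail there, and (4) yields (2) with $\eta=\zeta\varepsilon^2/8$. □

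**Theorem 1.** *Let $\mathcal K$ have diameter $D<\infty$, and let $L\ge1/(6\zeta_0)$ be a Lipschitz constant of $\mathcal F$ on $\mathcal K$. Algorithm 1 returns an $\varepsilon$-solution or a violating pair with margin $\varepsilon^2/(48L)$. It does not use $L$ or $D$, and it needs*
$$O\big(L^2D^2/\varepsilon^2+\log(12L\zeta_0)\big)$$
*evaluations of $\mathcal F$, projections onto $\mathcal K$ and vector operations.*

**Proof.** The stepsize is halved only when $3\zeta L>1$. Hence $\zeta\ge1/(6L)$ throughout, and Lemma 5 gives the stated output.

Fix one value of $\zeta$ and put $M=1+D/(\zeta\varepsilon)$. As long as no restart occurs, the inner loop satisfies
$$\|x_{k+1}-x_k\|\le\zeta\|w_k\|\le\tfrac13\|x_k-x_{k-1}\|. \tag{5}$$
If pass $k\ge2$ is executed, then $\zeta\varepsilon/8<\zeta\|w_{k-1}\|\le3^{1-k}\|x_1-x_0\|$. Since $k\le3^{k-1}$, the number of passes is at most
$$1+\frac{8\|x_1-x_0\|}{\zeta\varepsilon}. \tag{6}$$

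Consider an iteration that returns from Step 3 to Step 1. Summing the geometric series in (5) gives
$$\tfrac12\|x_1-x_0\|\le\|v_n-v_{n-1}\|\le\zeta\|g_n\|+\zeta\varepsilon/4 .$$
Since $\|g_n\|>\varepsilon$, this iteration has at most $5+16\|g_n\|/\varepsilon\le21\|g_n\|^2/\varepsilon^2$ passes. By (3) and the bound $\|u_i-u_0\|\le D+\zeta\varepsilon/8$, all such iterations together have at most $84M^2$ passes. The one remaining iteration has at most $8M$ passes, by (6).

Summing over the stepsizes $\zeta_0,\zeta_0/2,\dots$, all of which are at least $1/(6L)$, proves the bound. □

Our other two methods must extract a violating pair from evaluation points that do not form a trajectory. The next lemma makes this possible. It is a constructive form of the elementary KKM principle for convex sets [26]. The way we use its output follows the existence proof of Aussel and Hadjisavvas [15].

**Lemma 6.** *Let $v_1,\dots,v_N\in\mathcal K$, and let $\ell_1,\dots,\ell_N$ be affine functions with $\max_i\ell_i(z)>0$ for all $z\in\mathcal K$. By solving at most $N$ linear programs with their duals, one finds a nonempty index set $I$ and a point*
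$$y\in\operatorname{conv}\{v_i:i\in I\}\quad\text{with}\quad\ell_i(y)>0,\ \forall i\in I.$$

**Proof.** For a nonempty $I$, consider the matrix game
$$\omega_I=\min_p\max_q\sum_{i,j\in I}q_i\,\ell_i(v_j)\,p_j,$$
where $p,q$ are probability vectors on $I$. Start with $I=\{1,\dots,N\}$, for which $\omega_I>0$ by hypothesis. Compute optimal strategies $p,q$.

If every $q_i$ is positive, set $y=\sum_jp_jv_j$. Complementary slackness gives $\ell_i(y)=\omega_I>0$ for all $i\in I$.

Otherwise, let $J\subsetneq I$ be the support of $q$. Optimality of $q$ gives $\sum_{i\in J}q_i\ell_i(v_j)\ge\omega_I$ for every $j\in J$. Hence $\omega_J\ge\omega_I>0$, and we repeat the step with $J$ in place of $I$. □

The second method combines Lemma 6 with viscosity [27] and with accumulated cuts, as used in [10,12]. Its local probing is in the spirit of the combined relaxation methods of [9].

---

**Algorithm 2** (Viscosity method for arbitrary operators).

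**Step 0:** Choose $u_0\in\mathcal K$ and a contraction $f:\mathcal K\to\mathcal E$ with constant $\rho<1$. Set $V=\emptyset$, $k=1$ and $n=0$.

**Step 1:** Put $Q=\mathcal K\cap B(u_n,2/k)$ and $x_1=u_n$. For $j=1,\dots,k^2$ compute
$$p_j=\frac{\mathcal F(x_j)}{\max\{1,\|\mathcal F(x_j)\|\}},\qquad x_{j+1}=P_Q\big[x_j-2p_j/k^2\big].$$
Add $x_1,\dots,x_{k^2}$ to $V$. If $V$ contains a violating pair, return it.

**Step 2:** Let $C_{n+1}=\{z\in\mathcal K:\langle\mathcal F(v),z-v\rangle\le0,\ \forall v\in V\}$.

- If $C_{n+1}\ne\emptyset$, let $u_{n+1}$ be the fixed point of $P_{C_{n+1}}\circ f$.
- If this set is empty for the first time, apply Lemma 6 to the points $v\in V$ and the functions $\langle\mathcal F(v),\cdot-v\rangle$, and set $u_{n+1}=y$.
- If it was already empty, set $u_{n+1}=u_n$.

**Step 3:** If $\|u_{n+1}-u_n\|\le1/k$, increase $k$ by one. Increase $n$ by one and go to Step 1.

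---

Call iteration $n$ *successful* if $\|u_{n+1}-u_n\|\le1/k$ and $\langle\mathcal F(x_j),u_{n+1}-x_j\rangle\le0$ for $j=1,\dots,k^2$.

**Lemma 7.** *Let $\mathcal F$ be locally bounded. If $u_n\to u^*$ strongly and infinitely many iterations are successful, then $u^*$ solves the convexified problem.*

**Proof.** At a successful iteration put $\bar p=k^{-2}\sum_jp_j$. Lemma 2 gives, for $z\in Q$,
$$\langle\bar p,z-u_{n+1}\rangle\ge k^{-2}\sum_j\langle p_j,z-x_j\rangle\ge-2/k^2 .$$
The set $Q$ contains $\mathcal K\cap B(u_{n+1},1/k)$. Scaling along the segment from $u_{n+1}$ to $z$, we obtain
$$\langle\bar p,z-u_{n+1}\rangle\ge-\frac2k\max\Big\{\frac1k,\|z-u_{n+1}\|\Big\},\quad\forall z\in\mathcal K. \tag{7}$$

Every successful iteration increases $k$. Hence $k\to\infty$, and the points $x_j$ tend to $u^*$ uniformly in $j$. Let $G\ge1$ bound $\|\mathcal F\|$ near $u^*$. For large $n$ we can write $\bar p=\theta_n\xi_n$, where $\theta_n\in[1/G,1]$ and $\xi_n$ is a convex combination of the vectors $\mathcal F(x_j)$.

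Let $\xi$ be a weak cluster point of the $\xi_n$ along the successful iterations. Closed convex sets are weakly closed, so $\xi\in\mathcal F^\sharp(u^*)$. Dividing (7) by $\theta_n$ and passing to the limit gives $\langle\xi,z-u^*\rangle\ge0$. □

**Theorem 2.** *Let $\mathcal F:\mathcal K\to\mathcal E$ be locally bounded. Exactly one of the following holds for Algorithm 2:*

*(a) it returns a violating pair after finitely many iterations;*

*(b) $u_n$ converges strongly to a solution $u^*$ of the convexified problem;*

*(c) $\|u_n\|\to\infty$, the set $\mathcal K$ is unbounded, and there is no Minty solution.*

*If $\mathcal F$ is norm-to-weak continuous, the limit in (b) solves (1). If in addition (B1) and (B2) hold, then (b) occurs and $u^*=P_Sf(u^*)$.*

**Proof.** Suppose that no violating pair is returned.

**Case 1:** All $C_n$ are nonempty and $C=\bigcap_nC_n\ne\emptyset$. Let $u^*$ be the fixed point of $P_C\circ f$. By Lemma 1,
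$$(1-\rho)\|u_n-u^*\|\le\|P_{C_n}f(u^*)-P_Cf(u^*)\|\to0 .$$
Thus $\|u_{n+1}-u_n\|\to0$, so $k$ is increased infinitely often. Each of these iterations is successful because $u_{n+1}\in C_{n+1}$. Lemma 7 gives (b).

**Case 2:** All $C_n$ are nonempty and $C=\emptyset$. A bounded subsequence of $\{u_n\}$ would have a weak cluster point in every $C_n$, so $\|u_n\|\to\infty$. Every Minty solution belongs to $C$, so there is none. This is (c).

**Case 3:** Some $C_n$ is empty. Then $u_n=y$ for all large $n$, and $k\to\infty$. Let $v_i$, $i\in I$, be the points given by Lemma 6. The finitely many inequalities $\langle\mathcal F(v_i),y-v_i\rangle>0$ remain valid near $y$. Hence, for large $k$, every point of Step 1 satisfies
$$\langle\mathcal F(v_i),x_j-v_i\rangle>0,\quad\forall i\in I.$$
Since $(v_i,x_j)$ is not a violating pair, $\langle\mathcal F(x_j),v_i-x_j\rangle\le0$ for all $i\in I$. Taking the convex combination that represents $y$ gives $\langle\mathcal F(x_j),y-x_j\rangle\le0$. Thus all late iterations are successful, and Lemma 7 gives (b).

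For a norm-to-weak continuous operator, the convexified problem is (1). Under (B1) and (B2) there is no violating pair and $\emptyset\ne S\subset C$, so Case 1 applies. Then $u^*\in S$ is the point of $C$ nearest to $f(u^*)$, and hence also the nearest point of $S$. □

For bounded $\mathcal K$, alternative (c) is excluded. The last assertion recovers the viscosity solution of [2] with only one of (B3) and (B4), although the iterations are more expensive.

We turn to polynomial time. Let $\mathcal K\subset\mathbb R^d$ be a full-dimensional polytope given by rational inequalities, and compute a rational upper bound $D$ on its diameter. An oracle returns $\mathcal F(x)\in\mathbb Q^d$ at rational points $x\in\mathcal K$, and a rational $G>0$ with $\|\mathcal F\|\le G$ is given. *Polynomial time* means polynomial in the encoding length of the input and of the longest oracle answer.

**Lemma 8.** *Let $\gamma>0$ be rational. Suppose that a procedure, called at a rational $x\in\mathcal K$, either halts the search or returns a rational affine function $\ell$ with $\|\nabla\ell\|\le G$ and $\ell(x)\ge\gamma$. There is a search, using polynomially many calls and polynomial time, that either is halted or collects functions with $\max_i\ell_i>0$ on $\mathcal K$.*

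**Proof.** Put $\tau=\min\{1,\gamma/(GD)\}$. Choose $R,\nu>0$ of polynomial encoding length with $\mathcal K\subset B(0,R)$ and $\nu\le\tau^d\operatorname{vol}\mathcal K$. Run the algorithm of Lemma 3. Answer a query outside $\mathcal K$ by the normal of a violated constraint, and a query in $\mathcal K$ by $\nabla\ell$. If $\nabla\ell=0$, then $\ell>0$ everywhere and we are done.

Suppose that the run ends and some $z_0\in\mathcal K$ has $\ell_i(z_0)\le0$ for all $i$. On the set $z_0+\tau(\mathcal K-z_0)\subset\mathcal K$, every $\ell_i$ is at most $\gamma$. This set therefore satisfies all the cuts. Its volume is at least $\nu$, which contradicts Lemma 3. □

The next proof nests two such searches. The outer search follows [16] in cutting with the value of $\mathcal F$ at a displaced point. The inner search removes the need for continuity, and Lemma 6 converts the final cuts into a solution or a pair.

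**Theorem 3.** *In this setting, a deterministic polynomial-time algorithm, given rational $\delta,\varepsilon>0$ in binary, returns a violating pair or a $(\delta,\varepsilon)$-solution. In the second case it also returns the points and weights of the required convex combination.*

**Proof.** We first construct a subroutine $\mathrm{Probe}(u,t)$ for rational $u\in\mathcal K$ and rational $0<t\le\min\{1,\delta/D\}$. It either certifies that $u$ is a $(\delta,\varepsilon)$-solution, or returns $v\in\mathcal K$ with
$$\|v-u\|\le tD,\qquad\langle\mathcal F(v),u-v\rangle\ge t\varepsilon/2. \tag{8}$$

Apply Lemma 8 with $\gamma=\varepsilon/2$ and the following procedure. Given $x\in\mathcal K$, evaluate $\mathcal F$ at $v=u+t(x-u)$. If $\langle\mathcal F(v),u-x\rangle\ge\varepsilon/2$, halt, since (8) holds. Otherwise return
$$\ell(z)=\langle\mathcal F(v),z-u\rangle+\varepsilon,$$
which satisfies $\ell(x)>\varepsilon/2$. If the search is not halted, linear programming duality gives a convex combination of the returned functions that is positive on $\mathcal K$. Its gradient is the vector $\xi$ required by Definition 1(ii).

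Now fix $t=\min\{1,\delta/D\}$ and apply Lemma 8 with $\gamma=t\varepsilon/4$. At a query $u$, call $\mathrm{Probe}(u,t)$. Halt if $u$ is certified. Otherwise return $\ell(z)=\langle\mathcal F(v),z-v\rangle-\gamma$, for which $\ell(u)\ge\gamma$ by (8). If this search is not halted, Lemma 6 yields a rational point
$$y\in\operatorname{conv}\{v_i:i\in I\}\quad\text{with}\quad\langle\mathcal F(v_i),y-v_i\rangle>\gamma,\ \forall i\in I.$$

Finally, call $\mathrm{Probe}(y,t')$ with $t'=\min\{t,\gamma/(2GD)\}$. If $y$ is not certified, we obtain $v$ with $\|v-y\|\le\gamma/(2G)$ and $\langle\mathcal F(v),y-v\rangle>0$. The second inequality gives an $i\in I$ with $\langle\mathcal F(v),v_i-v\rangle>0$. The first gives $\langle\mathcal F(v_i),v-v_i\rangle>\gamma/2$. Thus $(v,v_i)$ is a violating pair.

The algorithm performs polynomially many searches and solves polynomially many linear programs, all with data of polynomial length. □

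Since a quasimonotone operator has no violating pair, Theorems 1–3 have the following consequence.

**Corollary 1.** *Let $\mathcal F$ be quasimonotone and let $\mathcal K$ be bounded.*

*(i) Under the hypotheses of Theorem 1, Algorithm 1 returns an $\varepsilon$-solution within the stated bound.*

*(ii) If $\mathcal F$ is norm-to-weak continuous, Algorithm 2 converges strongly to a solution of (1).*

*(iii) In the setting of Theorem 3, a $(\delta,\varepsilon)$-solution is computable in polynomial time.*

One may ask for a stronger refutation, such as a larger margin. Also, for a smooth operator, a violating pair shows that the symmetrized Jacobian has a negative eigenvalue somewhere, and one may ask for two. The last theorem shows that either request makes the problem intractable.

Its construction adapts the hidden path of Hirsch, Papadimitriou and Vavasis [28] and its Euclidean version by Rubinstein [29], with random directions hidden as in [30]. The margin statement comes from rescaling such a path. The additional feature is property (ii).

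**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $L,\varepsilon>0$, let $d$ be sufficiently large, and let $\mathcal K\subset\mathbb R^d$ be a closed convex set containing $B(0,C\varepsilon/L)$. Consider the $C^\infty$, $L$-Lipschitz operators such that*

*(i) there is no violating pair with margin $C\varepsilon^2/L$;*

*(ii) $\mathcal F'(x)+\mathcal F'(x)^T$ has at most one negative eigenvalue at every $x$.*

*Every randomized algorithm that finds an $\varepsilon$-solution with probability at least $2/3$ for each such operator needs more than $e^{cd}$ evaluations in the worst case.*

**Proof.** *The path.* Put $\omega=10^{-3}$. Let $a_0,\dots,a_N$ be unit vectors with
$$|\langle a_i,a_j\rangle|\le\omega\qquad(i\ne j). \tag{9}$$
For $0\le j<N$ let $e_j=a_{j+1}-a_j$ and $E_j=[a_j,a_{j+1}]$, and let $U_j$ be the open $8\omega$-neighbourhood of $E_j$. Write $\Gamma=\bigcup_jE_j$ and $U=\bigcup_jU_j$.

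Suppose that $x\in U_j$ has nearest point $(1-t)a_j+ta_{j+1}$ in $E_j$. Then each $\langle x,a_i\rangle$ is within $9\omega$ of the coefficient of $a_i$ in that point. Moreover, $t_j(x):=\langle x-a_j,e_j\rangle/\|e_j\|^2$ is within $8\omega$ of $t$. In particular,
$$\langle x,a_j+a_{j+1}\rangle\ge1-18\omega,\quad\forall x\in U_j. \tag{10}$$
Comparing coefficients shows that only consecutive sets $U_j$ can meet. It also shows that $t_j\ge1-26\omega$ and $t_{j+1}\le26\omega$ on $U_j\cap U_{j+1}$.

*The operator.* Fix a smooth nondecreasing function $\beta$ with $\beta=0$ on $(-\infty,0.05]$, $\beta=1$ on $[0.95,\infty)$ and $\beta'\le1.2$. By the preceding remarks,
$$s(x)=j+\beta(t_j(x)),\qquad x\in U_j,$$
defines a smooth function on $U$. Define a smooth curve by $\phi(j+t)=a_j+\beta(t)e_j$ for $0\le t\le1$, extended by $a_0$ to the left of $0$ and by $a_N$ to the right of $N$.

Let $r$ be the convolution of $\omega^{-1}\operatorname{dist}(\cdot,\Gamma)$ with a fixed smooth probability density supported in $B(0,\omega)$. Then $\|\nabla r\|\le1/\omega$ and $|r-\omega^{-1}\operatorname{dist}(\cdot,\Gamma)|\le1$. Set
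$$h=2-4\beta(r-3),\qquad\lambda=1-\beta(r-4),\qquad T=(1-\lambda)a_0+\lambda\,\phi(s+h)\ \text{ on }U,$$
and $T=a_0$ outside $U$. Since $\lambda=0$ wherever $\operatorname{dist}(x,\Gamma)\ge6\omega$, the map $T$ is smooth. It takes values in the unit ball, and its derivative is bounded by an absolute constant. Hence $\mathcal F_0(x)=x-T(x)$ has an absolute Lipschitz constant $L_0$, and
$$\langle\mathcal F_0(x),y-x\rangle+\langle\mathcal F_0(y),x-y\rangle\le2\|x-y\|-\|x-y\|^2\le1. \tag{11}$$

*The Jacobian.* For (ii), it suffices to find at each $x$ a subspace of codimension at most one on which $\langle T'(x)w,w\rangle\le\|w\|^2$. Outside $U$ we have $T'(x)=0$. If $r(x)\le4$, then $\lambda=1$ near $x$, so $T'(x)$ has rank at most one, and we take its kernel.

In the remaining case, $x\in U_j$ and $h=-2$ near $x$. If $j\le1$, then $T=a_0$ near $x$. If $j\ge2$ and $w\perp\nabla r(x)$, then for some $\theta\in[0,1.44]$,
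$$\langle T'(x)w,w\rangle=\theta\,\frac{\langle e_{j-2},w\rangle\langle e_j,w\rangle}{\|e_j\|^2}
\le1.44\,\frac{\|e_{j-2}\|\|e_j\|+\langle e_{j-2},e_j\rangle}{2\|e_j\|^2}\,\|w\|^2\le\tfrac34\|w\|^2 .$$
The last step uses (9).

*The approximate zeros.* We claim that
$$\|\mathcal F_0(x)\|\le\omega\ \Longrightarrow\ x\in U_{N-1}. \tag{12}$$
Suppose that $\|\mathcal F_0(x)\|\le\omega$ and $x\notin U_{N-1}$.

If $T(x)\in\Gamma$, then $\operatorname{dist}(x,\Gamma)\le\omega$. Thus $x\in U_j$ for some $j\le N-2$, and $r(x)\le2$, so $T(x)=\phi(s(x)+2)$.

If $T(x)\notin\Gamma$, then $0<\lambda(x)<1$, $h(x)=-2$, and $x\in U_j$ for some $j\ge2$. Thus $T(x)\in\operatorname{conv}\{a_0,a_{j-2},a_{j-1}\}$.

In both cases $T(x)$ is a convex combination of vertices other than $a_j,a_{j+1}$. Therefore $\langle x,a_j+a_{j+1}\rangle\le4\omega$, which contradicts (10).

*Hiding the end of the path.* Let $\mathcal F_0^{(m)}$ be the operator built from $a_0,\dots,a_m$ alone. Suppose that $k+3\le N$ and
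$$\|x\|>2\quad\text{or}\quad\langle x,a_i\rangle\le\tfrac14\ \text{ for all }i>k. \tag{13}$$
Then $x\notin U_j$ for all $j>k$, by (10) and the inclusion $U\subset B(0,2)$. It follows that $\mathcal F_0(x)=\mathcal F_0^{(k+3)}(x)$. Indeed, both values equal $x-a_0$ if $\operatorname{dist}(x,\Gamma)\ge6\omega$. Otherwise, the edges $E_j$ with $j>k$ do not affect the distance to $\Gamma$ on $B(x,\omega)$, and $s(x)+h(x)\le k+3$.

Consider an algorithm with $q\le e^{cd}$ evaluations, where $c=\omega^2/5$, and regard its output as query number $q+1$. Take $N=3q+3$, and draw the $a_i$ independently and uniformly from the sphere. In a simulated run, answer the $n$th query $x_n$ by $\mathcal F_0^{(3n)}(x_n)$, or by zero if $a_0,\dots,a_{3n}$ violate (9).

In this run, $x_n$ is independent of the $a_i$ with $i>3(n-1)$. By Lemma 4, except with probability at most
$$(N+1)^2\big(e^{-\omega^2d/2}+e^{-d/128}\big)=o(1),$$
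condition (9) holds and each $x_n$ satisfies (13) with $k=3(n-1)$. On this event, induction shows that the simulated run is the true run on $\mathcal F_0$. Its output is not in $U_{N-1}$, so $\|\mathcal F_0(x_{q+1})\|>\omega$ by (12).

*Scaling.* Put $R=L_0\varepsilon/(\omega L)$, $\mathcal F(x)=(\varepsilon/\omega)\mathcal F_0(x/R)$ and $C=L_0/\omega^2$. Then $\mathcal F$ is $L$-Lipschitz and satisfies (ii), and (11) gives (i). If $x$ is an $\varepsilon$-solution, testing Definition 1(i) with $z=R\,T(x/R)\in\mathcal K$ gives $\|\mathcal F_0(x/R)\|\le\omega$. Hence some choice of vertices satisfying (9) makes the success probability less than $2/3$. □

## 4. Numerical Examples

The following calculations are exact. No computer experiments are reported.

**Example 1.** The first test problem of [2] has $\mathcal K=[1,5]^4$ and
$$\mathcal F_i(u)=u_1+u_2+u_3+u_4-4\prod_{j\ne i}u_j .$$
It is declared pseudomonotone there on the basis of the Monte Carlo check. Take $x=(2,1,1,1)$ and $y=(5,\frac54,\frac54,\frac54)$. Then $\mathcal F(x)=(1,-3,-3,-3)$ and $\mathcal F(y)=(\frac{15}{16},-\frac{45}2,-\frac{45}2,-\frac{45}2)$, so
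$$\langle\mathcal F(x),y-x\rangle=\tfrac34,\qquad\langle\mathcal F(y),x-y\rangle=\tfrac{225}{16}.$$
The operator is not even quasimonotone, and the convergence theorem of [2] does not cover it. Theorems 1–3 apply without any prior check.

**Example 2.** The fourth test problem of [2] has $\mathcal K=[-10,10]^2$ and
$$\mathcal F(u)=\big(u_1^2+(u_2-1)^2\big)\,(1+u_2,\,-u_1).$$
For $x=(0,1)$ and $y=(-1,1)$ we have $\mathcal F(x)=0$ and $\langle\mathcal F(y),x-y\rangle=2$, so (B2) fails again. However, $\mathcal F$ is a nonnegative multiple of a monotone map, and hence it is quasimonotone. All three parts of Corollary 1 apply.

**Example 3.** This example is modelled on [14]. Let $\mathcal K\subset\mathbb R^3$ be the simplex whose vertices are the coordinate vectors $b_1,b_2,b_3$. With indices modulo $3$, put
$$p_i=2b_{i+1}-b_{i-1},\qquad\mathcal F(x)=\sum_i\max\{0,10x_i-9\}\,p_i .$$
Both points of a violating pair must have a coordinate above $0.9$. If it is the same coordinate, their values are positive multiples of one vector, and (2) fails. If $x_i>0.9$ and $y_{i-1}>0.9$, then $\langle p_i,y-x\rangle\le-0.6$. Hence $\mathcal F$ is quasimonotone.

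On the other hand, $\sum_i\langle\mathcal F(b_i),z-b_i\rangle=1$ on $\mathcal K$. The three vertices thus certify that there is no Minty solution, although none of them solves (1). Applied to these vertices, Lemma 6 solves one game, of value $1/3$, and returns the barycentre. This is an exact solution.

## 5. Conclusions

On a bounded feasible set, pseudomonotonicity need not be verified before a variational inequality is attacked. A method can be arranged so that its only way of failing is to exhibit two points that refute the hypothesis. We obtained this alternative with $O(\varepsilon^{-2})$ evaluations for Lipschitz operators. For the convexified problem, we obtained it with strong convergence for locally bounded operators, and approximately in polynomial time for bounded operators on rational polytopes. The margin $\varepsilon^2/L$ cannot be raised by more than a constant factor without an exponential cost in the dimension.

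The methods do not decide pseudomonotonicity, since they may solve a problem that lacks it. The finite-time guarantees concern residuals and gaps, not the distance to the solution set. All three methods store their past evaluations, and we make no claim about their practical speed.
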